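# One Sample at a Time: A Short Proof for Accumulated Sketches in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of $m$ randomly signed sub-sampling matrices is an inexpensive sketch for kernel ridge regression (KRR). Chen and Yang (2021a) proved that such a sketch is $K$-satisfiable once its projection dimension $d$ and its number of samples $md$ pass two separate thresholds. We give a short proof of their theorem. The samples are revealed in the order in which they are drawn, which makes the error of the sketched Gram matrix a martingale. The variance of this martingale is controlled by the Gram matrix itself, so one stopping time completes the argument. No tail bound for a column and no fourth-moment computation is needed. Beyond basic linear algebra and probability, we use only the Golden–Thompson inequality. When the thresholds are expressed through the statistical dimension, the proof also saves one logarithm in each.

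## 1 Introduction

Kernel ridge regression requires solving a linear system in an $n$-by-$n$ kernel matrix $K$. Sketching methods reduce this system to size $d$ by means of a random matrix $S\in\mathbb R^{n\times d}$. The resulting estimator remains accurate if $S$ nearly preserves the leading eigenspace of $K$ and does not amplify the rest of the spectrum. This property is called $K$-satisfiability (Yang et al., 2017; Liu et al., 2018).

Chen and Yang (2021a) take $S$ to be a sum of $m$ signed sub-sampling matrices. Their main result, Theorem 2, states that $S$ is $K$-satisfiable with probability $1-\rho$ when
$$d\ge c_1d_\delta\log^2(n/\rho),\qquad md\ge c_2M\log^3(n/\rho).$$
Here $d_\delta$ counts the leading eigenvalues and $M$ measures incoherence. Their Theorem 1, which converts $K$-satisfiability into an error bound for KRR, is adapted from Liu et al. (2018) and is not our subject.

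Existing analyses of such sketches work with sums of independent matrices. Chen and Yang (2021b) apply the matrix Bernstein inequality with one summand per column of $S$. Dereziński et al. (2021) treat the related leverage score sparsified embeddings by a sub-exponential version of that inequality. Chenakkod et al. (2024) reach the optimal dimension for subspace embeddings through the universality theory of Brailovskaya and van Handel (2024). In the first two approaches, the difficulty is that each summand is quadratic in many samples and has no useful almost sure bound.

We use one summand per sample instead, and stop the process when its error first becomes large. Stopping a matrix martingale in order to bound its own variance is an idea from spectral sparsification (Kyng and Sachdeva, 2016; Kyng et al., 2017). The concentration inequality we need is due to Oliveira (2009), and we include its short proof. The reduction from KRR to a single matrix product follows Alaoui and Mahoney (2015) and Cohen et al. (2016). What we add is the observation that the rounds of an accumulated sketch fit this stopping argument exactly.

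### 1.1 Our contributions

We prove the theorem of Chen and Yang for arbitrary sampling probabilities and with explicit constants. We use none of their lemmas. We also prove the required comparison between $d_\delta$ and the statistical dimension, for which they cite Liu et al. (2018). One elementary concentration lemma serves both purposes.

### 1.2 Paper outline

Section 2 fixes notation. Section 3 explains the idea and states the results. Section 4 compares the argument with earlier ones, and Section 5 concludes. Complete proofs are in the appendix, where Appendix B contains the central argument.

## 2 Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

### 2.1 Kernel matrices

Let $K_{ij}=\mathcal K(x_i,x_j)$ for a positive semidefinite kernel $\mathcal K$ and design points $x_1,\dots,x_n$. Write $K/n=U\Sigma U^T$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n\ge0$. For $\delta>0$, let $d_\delta$ be the number of eigenvalues exceeding $\delta$. Split $U=(U_1,U_2)$ and $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ after the first $d_\delta$ indices. Set
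$$W=\Sigma(\Sigma+\delta I)^{-1},\qquad \Psi_\delta=W^{1/2}U^T,\qquad d_{stat}=\|\Psi_\delta\|_F^2=\sum_{i=1}^n\frac{\sigma_i}{\sigma_i+\delta}.$$
The formula for $\Psi_\delta$ printed in Chen and Yang (2021a) has a misplaced inverse and an extra factor $n$. The matrix above is the one used in their two-cluster example and in their identity for $\|\Psi_\delta\|_F^2$.

Let $\psi_i$ be the $i$-th column of $\Psi_\delta$, and let $\tilde\psi_i$ consist of its first $d_\delta$ entries. For a distribution $P=(p_1,\dots,p_n)$ with positive entries, the incoherence is
$$M=\max_i\frac{\max\{\|\tilde\psi_i\|^2,\ \|\psi_i\|^2-\|\tilde\psi_i\|^2\}}{p_i}.$$
In particular, $\|\psi_i\|^2\le 2Mp_i$ for all $i$.

### 2.2 Sketching methods

The following definition restates Algorithm 1 of Chen and Yang (2021a), with the samples numbered consecutively.

**Definition 2.1** (Accumulated sketch). *Let $N=md$. Draw indices $J_1,\dots,J_N\sim P$ and uniform signs $\xi_1,\dots,\xi_N$, all independently. Let $j(t)\in\{1,\dots,d\}$ be congruent to $t$ modulo $d$. The accumulated sketch is*
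$$S=\sum_{t=1}^N\frac{\xi_t}{\sqrt{Np_{J_t}}}\,e_{J_t}e_{j(t)}^T\in\mathbb R^{n\times d}.$$

Steps $(k-1)d+1,\dots,kd$ form the $k$-th *round*. Each round adds one sub-sampling matrix and updates every column exactly once.

### 2.3 A martingale inequality

We need the following form of the matrix Freedman inequality (Oliveira, 2009; Tropp, 2011). It is proved in Appendix A. Given a filtration, $\mathbb E_{t-1}$ denotes conditional expectation at time $t-1$.

**Lemma 1** (Matrix Freedman inequality). *Let $\epsilon,\ell>0$, and let $D_1,\dots,D_N$ be adapted symmetric $q$-by-$q$ random matrices. Suppose that almost surely*
$$\max_t\|D_t\|\le\frac{\epsilon}{8\ell},\qquad \sum_{t=1}^N\mathbb E_{t-1}D_t^2\preceq\frac{\epsilon^2}{8\ell}I.$$
*Then $\|\sum_t(D_t-\mathbb E_{t-1}D_t)\|<\epsilon$ with probability at least $1-2qe^{-\ell}$.*

## 3 A martingale analysis of random sketches

### 3.1 Introduction to the new argument

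Suppose that we are sketching a matrix $B$, and that $A$ is the part of $BS$ accumulated so far. The next sample adds a small centered vector $u$ to one column $a$ of $A$. The Gram matrix $AA^T$ changes by
$$au^T+ua^T+uu^T.$$
The conditional second moment of this change is bounded in terms of $aa^T$ and $\|a\|^2$. Over one round, these two quantities add up to $AA^T$ and $\operatorname{tr}(AA^T)$. The variance is therefore small for as long as the Gram matrix and its trace stay close to their means. Lemma 1 then shows that they are unlikely ever to move away.

### 3.2 Error analysis of the accumulated sketch

This observation gives the following bound, which is proved in Appendix B.

**Theorem 1** (Error of the Gram matrix). *Let $B\in\mathbb R^{q\times n}$ have columns $b_i$. Suppose that $\|B\|\le1$, that $\|B\|_F^2\le r$ with $r\ge1$, and that $\|b_i\|^2\le Lp_i$ for all $i$. Let $0<\epsilon\le1$ and $\ell\ge1$. If*
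$$d\ge\frac{100\,r\ell}{\epsilon^2},\qquad md\ge\frac{600\,L\ell^2}{\epsilon^2},\tag{1}$$
*then $\|BSS^TB^T-BB^T\|<\epsilon$ with probability at least $1-2(q+1)e^{-\ell}$.*

We will take $B=\Psi_\delta$, which gives a condition in terms of $d_{stat}$. To pass to $d_\delta$, we use the first kernel assumption of Chen and Yang (2021a), in the random design setting of Liu et al. (2018) from which it comes.

**Assumption 1.** *The design points are i.i.d., and $\mathcal K(x,x')=\sum_{i\ge1}\mu_i\phi_i(x)\phi_i(x')$, where $\mu_1\ge\mu_2\ge\dots\ge0$ and the $\phi_i$ are orthonormal under the design distribution. There are finite constants $c_K,\kappa$ such that $\|\phi_i\|_{\sup}\le c_K$ for all $i$, and $\sum_{i>k}\mu_i\le\kappa k\mu_k$ for all $k\ge1$.*

Orthonormality forces $c_K\ge1$. Put $C_K=(32+2\kappa)c_K^2$.

**Lemma 2** (Statistical dimension). *Let Assumption 1 hold and let $\ell\ge1$. With probability at least $1-2ne^{-\ell}$, we have $d_{stat}\le C_K\ell\,(d_\delta+1)$ for all $\delta>0$.*

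Part (b) of the next result is the theorem of Chen and Yang. Lemma 2 and Theorem 2 are proved in Appendices C and D.

**Theorem 2** (Conditions on $d$ and $m$). *Let $\delta>0$, $\rho\in(0,1/2)$ and $\ell=\log(8n/\rho)$. Consider the event*
$$\|U_1^TSS^TU_1-I_{d_\delta}\|\le\tfrac12,\qquad \|S^TU_2\Sigma_2^{1/2}\|\le\sqrt{3\delta/2},\tag{2}$$
*which says that $S$ is $K$-satisfiable for $\delta$ with constant $c=\sqrt{3/2}$.*

*(a) For any fixed $K\succeq0$, the event (2) has probability at least $1-\rho/2$ if*
$$d\ge1600\max\{d_{stat},1\}\,\ell,\qquad md\ge19200\,M\ell^2.\tag{3}$$

*(b) Under Assumption 1, there are a constant $c_1$ depending only on $c_K,\kappa$ and an absolute constant $c_2$ such that (2) has probability at least $1-\rho$ if*
$$d\ge c_1\max\{d_\delta,1\}\log^2(n/\rho),\qquad md\ge c_2M\log^3(n/\rho).\tag{4}$$
*Here $P$, $d$ and $m$ may depend on the design, and the probability is over the design and the sketch.*

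**Remark.** Chen and Yang use the relation $d_{stat}=\mathcal O(d_\delta)$. On every design where it holds, part (a) improves each of their conditions by one logarithm. Part (b) does not take this relation as given: the logarithm saved in the first condition pays for Lemma 2. Their Assumption 2 and their conditions on the regression model are not needed.

**Remark.** The original statement implicitly takes $d_\delta\ge1$, in which case (4) is exactly its condition. For $d_\delta=0$, some lower bound on $d$ is necessary. Indeed, if $\delta=\sigma_1$, $d=1$ and $m\to\infty$, the first entry of $\delta^{-1/2}S^TU\Sigma^{1/2}$ tends to a standard normal variable, so no fixed $c$ works for every $\rho$.

## 4 Comparison with earlier proofs

We compare with the argument as Chen and Yang describe it in their extended paper (2021b, Section 3.2). It sums over columns, so it must first establish the size and variance of the contribution of a whole column. The last row of the table concerns the eigenvalue estimate cited in their conference paper.

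| Task | Earlier argument | Present argument |
|---|---|---|
| Size of a summand | Vector Bernstein inequality, then a union bound over columns | A column of $A$ has norm at most $\lVert A\rVert$ |
| Variance | Fourth-moment expansion, with cross terms in four groups | Cauchy–Schwarz, summed over a round |
| Concentration | Matrix Bernstein inequality, for summands that are small only with high probability | Lemma 1, whose hypotheses hold surely after stopping |
| From $d_{stat}$ to $d_\delta$ | Local Rademacher complexity (Liu et al., 2018, Lemma 3.1) | Lemma 1 and Weyl's inequality |

One could avoid the fourth moments in the column-wise argument by truncating the columns and using a matrix Chernoff bound. That route still needs a tail bound for a column, a union bound, and an estimate of the bias caused by truncation. The stopping time replaces all three. It introduces no bias because a stopped martingale is again a martingale.

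Universality methods (Chenakkod et al., 2024) remove the logarithm from the dimension of a subspace embedding, which our argument does not. They rest on a much deeper theorem than Lemma 1.

## 5 Conclusion and future work

An accumulated sketch can be analyzed by following the algorithm that builds it. The two thresholds then correspond to the two hypotheses of Freedman's inequality: $d$ controls the main part of the variance, and $md$ controls the size of a step. It would be interesting to find an equally short argument that replaces $r\ell$ in (1) by $r+\ell$, possibly with a larger $m$.

## Appendix

### A Proof of Lemma 1

We follow the method of Oliveira (2009). It uses the Golden–Thompson inequality: $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for real symmetric $X,Y$ (Bhatia, 1997, Section IX.3).

Put
$$X_t=\frac{2\ell}{\epsilon}(D_t-\mathbb E_{t-1}D_t),\qquad V_t=2\,\mathbb E_{t-1}X_t^2.$$
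Centering can only decrease a second moment in the order $\preceq$. The hypotheses therefore give $\|X_t\|\le\frac12$, $0\preceq V_t\preceq\frac12I$ and $\sum_tV_t\preceq\ell I$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E_{t-1}e^{X_t-V_t}\preceq I-V_t+\tfrac12V_t+V_t^2\preceq I.$$
Let $Y_t=\sum_{s\le t}(X_s-V_s)$. Golden–Thompson now gives $\mathbb E_{t-1}\operatorname{tr}e^{Y_t}\le\operatorname{tr}e^{Y_{t-1}}$, and hence $\mathbb E\operatorname{tr}e^{Y_N}\le q$.

If $\lambda_{\max}(\sum_tX_t)\ge2\ell$, then $\operatorname{tr}e^{Y_N}\ge e^\ell$. By Markov's inequality, this has probability at most $qe^{-\ell}$. Applying the same argument to $-D_t$ finishes the proof. ∎

### B Proof of Theorem 1

**The martingale.** Let $u_t=\xi_tb_{J_t}/\sqrt{Np_{J_t}}$ and $\eta=\sqrt{L/N}$. These vectors are independent and satisfy
$$\mathbb Eu_t=0,\qquad \mathbb Eu_tu_t^T=\frac{BB^T}{N}\preceq\frac IN,\qquad \mathbb E\|u_t\|^2\le\frac rN,\qquad \|u_t\|\le\eta\le\frac{\epsilon}{24\ell}.\tag{5}$$
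Put $A_t=\sum_{s\le t}u_se_{j(s)}^T$, so that $A_N=BS$. Let $a_t=A_{t-1}e_{j(t)}$ be the column about to be updated at step $t$. Then
$$D_t:=A_tA_t^T-A_{t-1}A_{t-1}^T=a_tu_t^T+u_ta_t^T+u_tu_t^T$$
has conditional mean $BB^T/N$ given the earlier samples. Consequently
$$Z_t:=A_tA_t^T-\frac tNBB^T=\sum_{s\le t}(D_s-\mathbb E_{s-1}D_s).$$
Let $\tau$ be the first $t$ at which $\|Z_t\|\ge\epsilon$ or $|\operatorname{tr}Z_t|\ge\epsilon r$, and let $\tau=N$ if there is no such $t$. Then
$$\|A_s\|^2\le2\quad\text{and}\quad\|A_s\|_F^2\le2r\qquad\text{for all }s<\tau.\tag{6}$$
We verify the hypotheses of Lemma 1 for the matrices $\mathbf 1_{\{t\le\tau\}}D_t$ and for the scalars $\mathbf 1_{\{t\le\tau\}}\operatorname{tr}D_t/r$. The indicator is determined by the first $t-1$ samples, so it factors out of $\mathbb E_{t-1}$.

**The size of a step.** For $t\le\tau$, (6) gives $\|a_t\|\le\sqrt2$. Both $\|D_t\|$ and $|\operatorname{tr}D_t|/r$ are therefore at most
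$$2\sqrt2\,\eta+\eta^2\le3\eta\le\frac{\epsilon}{8\ell}.$$

**The variance.** Cauchy–Schwarz, applied to the three terms of $D_tx$ for an arbitrary vector $x$ and to the three terms of $\operatorname{tr}D_t$, gives
$$D_t^2\preceq3\big(\|u_t\|^2a_ta_t^T+(\|a_t\|^2+\eta^2)u_tu_t^T\big),\qquad (\operatorname{tr}D_t)^2\le3\big(2\|a_t\|^2+\eta^2\big)\|u_t\|^2.$$
By (5) and $r\ge1$,
$$\mathbb E_{t-1}D_t^2\preceq\frac3N\big(r\,a_ta_t^T+(\|a_t\|^2+\eta^2)I\big),\qquad \mathbb E_{t-1}\Big(\frac{\operatorname{tr}D_t}{r}\Big)^2\le\frac3N\big(2\|a_t\|^2+\eta^2\big).\tag{7}$$

Consider a round consisting of steps $s+1,\dots,s+d$. It contributes to the stopped sums only if $s<\tau$. Each column is updated once in the round, so $a_{s+1},\dots,a_{s+d}$ are exactly the columns of $A_s$. For $s<\tau$, (6) yields
$$\sum_{t=s+1}^{s+d}a_ta_t^T=A_sA_s^T\preceq2I,\qquad \sum_{t=s+1}^{s+d}\|a_t\|^2=\|A_s\|_F^2\le2r.$$
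Thus each right-hand side in (7), summed over the round, has norm at most $\frac3N(4r+d\eta^2)$. Omitting the steps after $\tau$ only decreases these sums. There are $m$ rounds, so by (1) both total variances have norm at most
$$\frac{12r}{d}+3\eta^2\le\Big(\frac{12}{100}+\frac{3}{600}\Big)\frac{\epsilon^2}{\ell}=\frac{\epsilon^2}{8\ell}.$$

**Conclusion.** By Lemma 1, with probability at least $1-2(q+1)e^{-\ell}$ we have both $\|Z_\tau\|<\epsilon$ and $|\operatorname{tr}Z_\tau|<\epsilon r$. By the definition of $\tau$, this forces $\tau=N$. Since $Z_N=BSS^TB^T-BB^T$, the theorem follows. ∎

### C Proof of Lemma 2

We truncate the expansion of $\mathcal K$, a standard way to compare empirical and population eigenvalues (see Braun, 2006).

Let $k_0=\lfloor n/(32c_K^2\ell)\rfloor$, $\varphi=(\phi_1,\dots,\phi_{k_0})^T$ and $D_t=\varphi(x_t)\varphi(x_t)^T/n$. Then
$$\|D_t\|\le\frac1{32\ell},\qquad D_t^2\preceq\frac{D_t}{32\ell},\qquad\sum_{t=1}^n\mathbb ED_t=I.$$
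Lemma 1 with $\epsilon=1/2$ shows that $G:=\sum_tD_t\succeq I/2$ with probability at least $1-2ne^{-\ell}$. If $k_0=0$, this requirement is empty. On this event, fix any $\delta>0$ and put $k=d_\delta+1$.

If $k>k_0$, then $d_{stat}\le n\le32c_K^2\ell k\le C_K\ell k$.

If $k\le k_0$, write $K/n=K_1+K_2$, where $K_1$ comes from the first $k$ terms of the expansion. Both matrices are positive semidefinite. With $\Phi=(\phi_i(x_t))_{t\le n,\,i\le k}$, we have $K_1\succeq\mu_k\Phi\Phi^T/n$. The matrix $\Phi^T\Phi/n$ is a principal block of $G$, so
$$\delta\ge\sigma_k\ge\mu_k/2.$$
Since $K_1$ has rank at most $k$, Weyl's inequality bounds $\sigma_{k+i}$ by the $i$-th largest eigenvalue of $K_2$. Hence
$$\sum_{i>k}\sigma_i\le\operatorname{tr}K_2\le c_K^2\sum_{i>k}\mu_i\le c_K^2\kappa k\mu_k\le2c_K^2\kappa k\delta.$$
It follows that $d_{stat}\le k+\delta^{-1}\sum_{i>k}\sigma_i\le(1+2c_K^2\kappa)k\le C_K\ell k$. ∎

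### D Proof of Theorem 2

**(a)** Apply Theorem 1 with $B=\Psi_\delta$, $r=\max\{d_{stat},1\}$, $L=2M$ and $\epsilon=1/4$. Condition (1) becomes (3). Outside an event of probability at most $2(n+1)e^{-\ell}\le\rho/2$,
$$\big\|W^{1/2}(U^TSS^TU-I)W^{1/2}\big\|\le\tfrac14.\tag{8}$$
Split $W=\operatorname{diag}(W_1,W_2)$ in the same way as $\Sigma$. Since $W_1\succeq I/2$, the upper diagonal block of (8) gives $\|U_1^TSS^TU_1-I\|\le\frac12$. Since $W_2\preceq I/2$ and $\Sigma_2\preceq2\delta W_2$, the lower diagonal block gives
$$\|S^TU_2\Sigma_2^{1/2}\|^2\le2\delta\,\|S^TU_2W_2^{1/2}\|^2\le2\delta\big(\tfrac12+\tfrac14\big)=\tfrac32\delta.$$
This is (2).

**(b)** By Lemma 2, outside a set of designs of probability at most $2ne^{-\ell}=\rho/4$,
$$\max\{d_{stat},1\}\le2C_K\ell\max\{d_\delta,1\}.$$
Because $n/\rho\ge2$, we have $\ell^2\le16\log^2(n/\rho)\le32\log^3(n/\rho)$. On the remaining designs, (4) therefore implies (3) if $c_1=51200\,C_K$ and $c_2=614400$. Applying part (a) conditionally on the design, the total failure probability is at most $\rho/4+\rho/2<\rho$. ∎
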